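# Classes of planar ODE solutions over long horizons: covering numbers, minimax rates for noisy fitting, and a quantitative Poincaré–Bendixson phenomenon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planar autonomous ODE cannot be chaotic. This paper determines how much that fact is worth when the equation is unknown. We consider all solutions of $y'=f(y)$ that stay in the unit ball of $\mathbb R^d$ during $[0,T]$, where $f$ ranges over a Hölder ball of smoothness $\beta+1$. Put $\kappa=\frac{3\beta+2}{\beta^2+4\beta+2}$. We prove that: (1) for $d=2$ and $0<\beta\le1$, the log covering number of this class at a fixed accuracy is $T^{\kappa}$, up to logarithmic factors; (2) in the same setting, the minimax mean squared error for recovering a solution from $n$ noisy measurements at unit time steps is $n^{\kappa-1}$, up to logarithmic factors, and least squares attains it; (3) the lower bounds hold for every $\beta>0$; (4) for $d\ge3$, the log covering number is eventually linear in $T$, and its order can be found for every horizon, small accuracy and degree of smoothness. For planar fields with two bounded derivatives, the answers in (1) and (2) are $T^{5/7}$ and $n^{-2/7}$.

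## 1 Introduction

Many basic models in ecology, epidemiology, economics and neuroscience are autonomous ODEs with two state variables. They are often measured at a fixed frequency, so that a larger sample means a longer record. We then observe

$$Y_i=y(i)+\varepsilon_i,\quad i=1,\dots,n,\qquad\text{where } y'(x)=f(y(x)), \tag{1}$$

and wish to recover $y$, knowing only that $f$ is smooth.

Zhu and Mirzaei [19] asked how the size of a class of equations controls the size of its class of solutions, and what follows for least squares. They work on a short interval and give two bounds on the log covering number. The first transfers a cover of the equations through Gronwall's inequality, losing a factor in accuracy that is exponential in the length $T$ of the interval. The second uses the smoothness of $y$, and is linear in $T$ when applied on successive unit intervals. Neither gives consistency in (1). Smoothing in time cannot succeed there, since each unit of time carries one noisy measurement. Any gain must come from the same $f$ acting whenever the solution returns to a region. This raises two questions.

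- ***(Question 1)*** *How does the size of the solution class grow with $T$?*
- ***(Question 2)*** *At what rate can the noise in (1) be removed?*

With $f$ of smoothness $s=\beta+1$, our answers are as follows.

- ***(Theorem 2.1)*** *For $d\ge3$, the log covering number at accuracy $\delta$ has order $\min\{T\delta^{-1/(s+1)},\,(T/\delta)^{d/(s+d)}+T\}$.*
- ***(Theorem 3.1)*** *For $d=2$, $0<\beta\le1$ and $T^{-\beta/4}\le\delta\le c$, it equals $(T^{3\beta+2}\delta^{-\beta})^{1/(\beta^2+4\beta+2)}$, up to logarithmic factors.*
- ***(Theorem 3.2)*** *For $d=2$ and $0<\beta\le1$, the minimax mean squared error in (1) is $n^{-\beta(\beta+1)/(\beta^2+4\beta+2)}$, up to logarithmic factors.*

The planar theorems are the main results. They assume nothing about stability, equilibria or limit cycles. For $\beta>1$ we obtain polynomial upper and lower bounds, but their exponents do not match.

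Related work includes Zhu [18], on the role of the degree of smoothness in univariate regression, and Pan and Bölcskei [10], on the entropy of classes of equations at a fixed horizon. Schötz [11] and Schötz and Siebel [12] give rates for estimating $f$ when the observed solutions cover the state space. The closest results on long horizons are qualitative, and we review them in Section 3.1.

## 2 A general bound on the covering number

**General notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbb B$ for the closed unit ball. For a path $z$, let $|z|_\infty=\sup_{[0,T]}|z|$ and $|z|_n^2=n^{-1}\sum_{i=1}^n|z(i)|^2$. The constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\beta$, $d$ and the noise level. The covering number $N_\infty(\delta,\mathcal Y)$ is the least number of $|\cdot|_\infty$-balls of radius $\delta$ that cover $\mathcal Y$.

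**Definition** (solution classes). Let $\beta>0$, $s=\beta+1$ and $k=\lceil s\rceil-1$. The class $\mathcal S_{s,d}$ consists of the maps $f:\mathbb R^d\to\mathbb R^d$ with $\|D^jf\|\le1$ for $0\le j\le k$ and $\|D^kf(p)-D^kf(q)\|\le|p-q|^{s-k}$. Set

$$\mathcal Y_d(T)=\{y:[0,T]\to\mathbb B\;:\;y'=f(y)\text{ for some }f\in\mathcal S_{s,d}\}.$$

**Theorem 2.1.** *For $T\ge1$ and $0<\delta\le c$,*

$$\log N_\infty(\delta,\mathcal Y_d(T))\lesssim\min\left\{T\delta^{-\frac1{s+1}},\ \left(\frac T\delta\right)^{\frac d{s+d}}+T\right\}. \tag{2}$$

*The reverse inequality holds if $d\ge3$ or $T\le\delta^{-d/s}$.*

Section A.1 contains the proof. The first expression in (2) is the cost of describing $y$ as a smooth curve. The term $(T/\delta)^{d/(s+d)}$ is the cost of describing $f$ approximately and correcting the resulting drift. The final term $T$ accounts for chaos.

One might expect that in the plane the final term simply disappears, leaving $T^{2/(s+2)}$ at fixed accuracy. This is false. For $s=2$ it would give $T^{1/2}$, whereas the answer is $T^{5/7}$.

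## 3 Planar ODEs with smooth $f$

In this section $\mathcal Y=\mathcal Y_2(T)$, and $T$ is sufficiently large.

### 3.1 A summary of earlier results on long horizons

Lalley and Nobel [7] show that Gaussian noise cannot be removed consistently from the orbits of many chaotic systems, even when the dynamics are known. McGoff and Nobel [9] prove consistency results for compact families of systems with zero topological entropy. Young [17] proved that flows on compact surfaces have zero topological entropy.

Together, [9] and [17] yield $\log N_\infty(\delta,\mathcal Y)=o(T)$ for fixed $\delta$, with no rate. This is the best earlier bound we know. Finer growth rates have been studied for individual flows, for example by Labrousse [6] for nonvanishing fields on the torus. They do not account for the choice of $f$ within an infinite-dimensional class.

### 3.2 Nonasymptotic bounds on covering numbers

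The first lemma compresses an arbitrary planar solution. The second stores information in one.

**Lemma 3.1** (compression). *Let $0<\beta\le1$, $1\le\tau\le T$ and $(C_0\tau)^{1/s}\le K\le T^2$, where $C_0$ is a large constant. There is a set $\mathcal Z$ of paths with*

$$\log\#\mathcal Z\lesssim\left(T/\tau+K\tau^{2/\beta}\right)\log^3T$$

*such that each $y\in\mathcal Y$ has some $z\in\mathcal Z$ satisfying, with $n=\lfloor T\rfloor$,*

$$|y-z|_\infty\lesssim\tau^{-1}+\tau K^{-s},\qquad |y-z|_n^2\lesssim\tau^{-2}+\tau K^{-2s}\log^2T.$$

**Lemma 3.2** (independent switches). *Let $\beta>0$, let $L\ge2$ and $K\ge1$ be integers, and put $m=4^LK$. Suppose that*

$$0<\Delta\le c\min\{1,2^{\beta L}K^{-s}\},\qquad T\ge(CL)^C\,2^{\beta L}m.$$

*There are disjoint intervals $I_1,\dots,I_m\subset(0,T]$ and a continuous family $y_\omega\in\mathcal Y$, $\omega\in[0,1]^m$, with the following properties.*

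*(i) On $I_j$, the path $y_\omega$ depends only on $\omega_j$. Outside these intervals, it does not depend on $\omega$.*

*(ii) At some integer time in $I_j$, the values for $\omega_j=0$ and $\omega_j=1$ are at distance at least $\Delta$.*

**Theorem 3.1.** *Let $T^{-\beta/4}\le\delta\le c$ and $\mathcal H=(T^{3\beta+2}\delta^{-\beta})^{1/(\beta^2+4\beta+2)}$. If $0<\beta\le1$, then*

$$\mathcal H\log^{-C}T\lesssim\log N_\infty(\delta,\mathcal Y)\lesssim\mathcal H\log^3T.$$

*The lower bound holds for every $\beta>0$.*

These statements are proved in Sections A.2–A.4.

**Where the exponent comes from.** The following account is only a guide to the proofs. A region of diameter $\ell$, in which the speed is $\ell^{s}$, delays a solution for a time $\tau=\ell^{-\beta}$. The disk has room for $\tau^{2/\beta}$ such regions. A single spiral can pass through each of them $K$ times, completing a fast turn between passages. A bump of width $\ell/K$ changes the duration of one passage by $\tau K^{-s}$, and the next fast turn makes that change visible. Thus $K\tau^{2/\beta}$ bits are displayed, one every $\tau$ units of time. Solving

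$$\tau K^{-s}=\delta,\qquad T/\tau=K\tau^{2/\beta} \tag{3}$$

gives $T/\tau=\mathcal H$.

The obstacle to a matching upper bound is that errors in position can grow exponentially, even in the plane. We therefore propagate the *gaps* between successive crossings of transversal segments. Relative errors in these gaps accumulate only additively. Since the crossings are monotone, positions can be recovered by summing gaps without cancellation.

This use of gaps is related to the distortion estimates of Denjoy [2] and Schwartz [13]. The segments are chosen with a slowly varying metric, in the sense of Hörmander [4]. The lower bound uses a self-similar function in the spirit of Whitney's example [16].

### 3.3 Implications for noisy fitting

**Problem setup.** In (1), let $T=n$ and $y\in\mathcal Y$. Let the $\varepsilon_i$ be independent $\mathcal N(0,\sigma^2I_2)$ vectors, with $\sigma>0$ fixed. The class $\mathcal Y$ is compact, and the least squares estimator is

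$$\hat y\in\arg\min_{z\in\mathcal Y}\sum_{i=1}^n|Y_i-z(i)|^2.$$

**Theorem 3.2.** *Let $R_n=n^{-\beta(\beta+1)/(\beta^2+4\beta+2)}$. If $0<\beta\le1$, then*

$$R_n\log^{-C}n\lesssim\inf_{\tilde y}\sup_{y\in\mathcal Y}\mathbb E|\tilde y-y|_n^2\le\sup_{y\in\mathcal Y}\mathbb E|\hat y-y|_n^2\lesssim R_n\log^4n,$$

*where the infimum is over all estimators. The lower bound holds for every $\beta>0$.*

The proof is in Section A.4. For $\beta>1$ we have $\mathcal S_{s,2}\subset\mathcal S_{2,2}$, so the upper bounds for $\beta=1$ still apply. In particular, least squares then has risk $O(n^{-2/7}\log^4n)$.

## 4 Conclusion

Knowing only that a bounded signal solves some smooth planar ODE is enough to remove noise at a polynomial rate, without increasing the sampling frequency. For $0<\beta\le1$ we have found that rate and the size of the solution class, up to logarithms. Both are governed by delays in slow regions of the state space.

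We do not know whether our lower bounds are sharp for $\beta>1$. We also do not know whether an efficient algorithm attains the rate in Theorem 3.2.

# Supplementary materials

## A Proofs for the main results

### A.1 Theorem 2.1

**Upper bound.** By [5], a bounded set of $C^r$ functions on a $k$-dimensional ball has log covering number $O(\eta^{-k/r})$ at accuracy $\eta$. Every solution has bounded $C^{s+1}$ norm. Covering it on each unit interval gives the first bound in (2).

For the second bound we predict and correct, as in the coding schemes of [8]. At cost $O(\eta^{-d/s})$, specify $g\in\mathcal S_{s,d}$ with $|f-g|\le\eta$ on $\mathbb B$. If $z'=g(z)$, then $|y'-z'|\le\eta+|y-z|$. An error of at most $\delta/2$ therefore stays at most $\delta$ for a time $\delta/(2\eta+2\delta)$. We then restore the error to at most $\delta/2$ by adding one of $5^d$ fixed vectors to $z$. Including the initial value, the total cost is

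$$O\left(\eta^{-d/s}+T\eta/\delta+T+\log(1/\delta)\right).$$

Take $\eta=(\delta/T)^{s/(s+d)}$.

**Lower bound.** Suppose first that $T\lesssim\delta^{-d/s}$. Since $\delta$ may be rescaled by a constant, it suffices to construct $c\delta$-separated solutions. We work on $(\mathbb R/\mathbb Z)^{d-1}\times[-2,3]$, which embeds smoothly in $\mathbb B$. Transporting fields by a fixed embedding, and cutting them off near the boundary, changes norms and distances by bounded factors.

Put

$$k=\left\lceil\max\{\delta^{-\frac1{s+1}},(T/\delta)^{\frac1{s+d}}\}\right\rceil,\qquad v=\frac1{\delta k^{s+1}}\le1,\qquad e=(1,k^{-1},\dots,k^{1-d}).$$

Note that $k\delta\lesssim\delta^{1-1/s}$ is small. The curve $\gamma(u)=ue$ satisfies

$$\operatorname{dist}(\gamma(u),\gamma(u'))\ge\min\{|u-u'|,1/(2k)\}.$$

To see this, use the first coordinate whose increment is at most $1/2$, or the last coordinate if there is none.

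Let $\phi$ be smooth, supported in the ball of radius $1/5$, and equal to $1$ on the ball of radius $1/10$. Let $m=\lfloor cvTk\rfloor\le k^d$. For $\omega\in\{0,1\}^m$, set

$$\Theta_\omega(p)=\delta\sum_{j=1}^m\omega_j\,\phi\big(k(p-\gamma(j/k))\big),\qquad f_\omega=\frac{cv\,e}{1+e\cdot\nabla\Theta_\omega}.$$

The supports are disjoint, so $\|f_\omega\|_{C^s}\lesssim c(v+v\delta k^{s+1})\le2c$. The solution from $0$ is $\gamma(u(x))$, where $u+\Theta_\omega(\gamma(u))=cvx$. At time $j/(cvk)\le T$ we get $u=j/k-\delta\omega_j$. These $2^m$ solutions are separated, and $m\asymp T/(\delta k^s)$ has the order in (2).

If $T>\delta^{-d/s}$, the right side of (2) has order $T$. For $d\ge3$, embed the suspension of Smale's horseshoe [14] in $\mathbb B$ and slow it down by a constant factor. It has positive topological entropy, and so supplies $e^{cT}$ solutions that are $c$-separated. $\square$

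### A.2 Lemma 3.1

This proof uses Section B, which can be read first. We build a record of $O(T/\tau+K\tau^{2/\beta}\log^2T)$ numbers, each of $O(\log T)$ bits. The path $z$ will be computed from the record without knowledge of $f$. Lemma B.3 handles the exceptional intervals, so it remains to describe $y$ on their complement $G$.

**Step 1: transversal segments.** Fix a small constant $a>0$ and a maximal $a$-separated subset $\{p_\alpha\}$ of $y(G)$. Write $t_\alpha,\theta_\alpha,\rho_\alpha,\ell_\alpha$ for the quantities of Section B at $p_\alpha$, and put

$$\|v\|_\alpha=|v|_{p_\alpha}/\rho_\alpha,\qquad b_\alpha=\rho_\alpha\ell_\alpha.$$

Thus $|v|\le b_\alpha\|v\|_\alpha$. Distances near $p_\alpha$ are measured in $\|\cdot\|_\alpha$. Let $U_\alpha$ be the ball of radius $100a$ about $p_\alpha$.

By Lemma B.1(ii), the field $t_\alpha f$ has length one at $p_\alpha$, is $3$-Lipschitz on $U_\alpha$, and has bounded $C^{1,\beta}$ norm there. By Lemma B.1(iii), for $q\in U_\alpha$ and small $a$, the quantities $t_q$ and $|\cdot|_q/\rho_q$ are within a factor $1.01$ of $t_\alpha$ and $\|\cdot\|_\alpha$. Hence the balls of radius $a$ cover $y(G)$, and the $U_\alpha$ have bounded overlap.

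By Lemma B.3, the cell centered at $p$ contains $O(\theta_p)$ of the points $p_\alpha$. Their values of $\rho_\alpha^2$ sum to $O(1)$, by separation and comparison of areas. Since $1+1/\beta\le2/\beta$, Lemma B.2 gives

$$\sum_\alpha\theta_\alpha^{1/\beta}\lesssim\tau^{2/\beta}\log^2T,\qquad\sum_\alpha b_\alpha^2\lesssim\log^2T. \tag{4}$$

Let $\Sigma_\alpha$ be the segment centered at $p_\alpha$ and orthogonal to $f(p_\alpha)$ for $\|\cdot\|_\alpha$, with length coordinate $u\in[-3a,3a]$. On $U_\alpha$ the field $t_\alpha f$ is within $300a$ of a constant unit vector. This has three consequences.

- An orbit through a point within $2a$ of $p_\alpha$ meets $\Sigma_\alpha$ within time $3at_\alpha$, forward or backward.
- Two meetings with $\Sigma_\alpha$ are at least $50at_\alpha$ apart in time.
- The successive meeting points of $y$ with $\Sigma_\alpha$ are weakly monotone along it.

The last statement is the monotonicity lemma of Poincaré–Bendixson theory [1, Chapter 16], valid for any segment everywhere transversal to a planar $C^1$ field.

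A *crossing* $\nu$ is a pair $(\alpha,x_\nu)$ with $y(x_\nu)\in\Sigma_\alpha$. Its coordinate is $u_\nu$, and its *window* is $[x_\nu-20at_\alpha,\,x_\nu+20at_\alpha]$. During this window $y\in U_\alpha$, so each time belongs to $O(1)$ windows.

Call a crossing *good* if $x_\nu\in G$. Call it *marked* if its window contains a boundary point of $G$, or a multiple of $\tau$ in $[0,T]$. There are $O(T/\tau)$ marked crossings. If the window of an unmarked crossing meets $G$, it lies in $G$.

**Step 2: runs and parents.** Partition $\Sigma_\alpha$ into $O(1/h_\alpha)$ intervals of length at most

$$h_\alpha=K^{-1}(t_\alpha/\tau)^{1/\beta}\le\frac{t_\alpha}{K\tau}.$$

List its good crossings in time order. Let $\nu^-$ be the predecessor of $\nu$ in this list, and define the *gap* $w_\nu=u_\nu-u_{\nu^-}$.

Split the list into *runs*. Neighbors $\nu^-,\nu$ belong to the same run when they lie in the same partition interval and no marked crossing of $\Sigma_\alpha$ occurs in $[x_{\nu^-},x_\nu]$. The first member of a run is its *leader*. By monotonicity and (4), the total number of runs is

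$$O\left(T/\tau+K\tau^{2/\beta}\log^2T\right). \tag{5}$$

Consider a run with at least two members, lying in a partition interval $J$. All its members are unmarked. If $x$ is the time of its leader, then $x-10at_\alpha\in G$, so $y(x-10at_\alpha)$ is within $a$ of some $p_{\alpha'}$.

For $C_0$ large, $J$ is so short that every $u\in J$ flows backward to $\Sigma_{\alpha'}$. It arrives at a coordinate $\Phi(u)$ after a time $g(u)\in[6at_\alpha,14at_\alpha]$. The flow of a $C^{1,\beta}$ field is $C^{1,\beta}$, and both segments are uniformly transversal. The implicit function theorem therefore gives

$$\|\Phi\|_{C^{1,\beta}(J)}+\|g/t_\alpha\|_{C^{1,\beta}(J)}\lesssim1,\qquad|\Phi'|\asymp1. \tag{6}$$

The *parent* of a member $\nu$ is the crossing $\nu^*=(\alpha',x_\nu-g(u_\nu))$. It is good, because its time lies in the window of $\nu$.

*Neighbors in a run have parents that are neighbors in the list of $\Sigma_{\alpha'}$, in the same order.* The order is preserved because crossings are $50at_\alpha$ apart and $g\le14at_\alpha$. Suppose another good crossing of $\Sigma_{\alpha'}$ occurs at a time $x'$ between the parents of $\nu^-$ and $\nu$. By monotonicity, its coordinate is $\Phi(u)$ for some $u$ between $u_{\nu^-}$ and $u_\nu$. Then $y$ crosses $\Sigma_\alpha$ at time $x'+g(u)$. By the spacing of crossings of $\Sigma_{\alpha'}$, this time is strictly between $x_{\nu^-}$ and $x_\nu$. The new crossing is unmarked, by the definition of a run, and its window contains $x'\in G$. It is therefore good, which is a contradiction.

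In particular, for a non-leader $\nu$,

$$w_{\nu^*}=\Phi'(\xi)\,w_\nu\quad\text{for some }\xi\in J. \tag{7}$$

**Step 3: the record.** Record every $t_\alpha$ and every marked crossing. For each run, record its segment, its range of indices in the list, and the time, coordinate and gap of its leader. If the run has several members, also record $\alpha'$, the list index of the leader's parent, and the values of $\Phi'$, $g$ and $g'$ at the leader. By Step 2, this determines the parent of every non-leader.

A gap, when it exists, is recorded through its sign and the logarithm of its absolute value. It is replaced by zero if its absolute value is below $e^{-T^2}$.

Next take $O(1+b_\alpha\tau)$ points of $\Sigma_\alpha$ with spacing at most $1/(b_\alpha\tau)$. Record a template of the orbit through each, over the times $[-20at_\alpha,20at_\alpha]$. These arcs have Euclidean length $O(b_\alpha)$. By (4), they require

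$$O\Big(\sum_\alpha(1+b_\alpha\tau)^2\Big)=O\left(\tau^{2/\beta}\log^2T\right)$$

numbers. We have $b_\alpha h_\alpha\le\tau^{-1/\beta}\le1/\tau$. Thus, by Gronwall's inequality in $U_\alpha$, one template describes the windows of all members of a run within $O(1/\tau)$. Record a suitable template label for each run and each marked crossing. The whole record has the size (5).

**Step 4: recovering the crossing times.** For a good crossing $\nu$, follow parents $\nu=\nu_0,\nu_1,\dots,\nu_k$ until the first leader $\nu_k$. Write $t_j,h_j$ for the parameters at $\nu_j$. Put $\bar t_\nu=\max_{j<k}t_j$, and set $\bar t_\nu=0$ for leaders and marked crossings.

The windows of $\nu_0,\dots,\nu_{k-1}$ cover the elapsed time and contain no multiple of $\tau$. Hence the process stops, and

$$\sum_{j<k}t_j\lesssim\tau,\qquad k\lesssim\tau. \tag{8}$$

First estimate $w_\nu$ by dividing the recorded gap of $\nu_k$ by the $k$ recorded slopes. By (6)–(8), the relative error is

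$$O\Big(\sum_{j<k}h_j^\beta\Big)=O\Big(K^{-\beta}\sum_{j<k}t_j/\tau\Big)=O(K^{-\beta}).$$

A gap that was replaced by zero causes an absolute error of at most $C^ke^{-T^2}$. This and the rounding errors are negligible below.

Next estimate $u_\nu$ by adding the estimated gaps to the coordinate of the leader of its run. The true gaps have a common sign, and their absolute values sum to at most $h_\alpha$. The error is therefore $O(K^{-\beta}h_\alpha)$.

Insert this estimate into the recorded first-order Taylor polynomial of $g$. By (6), this recovers $g(u_\nu)$ with error

$$O\left(t_\alpha h_\alpha^{1+\beta}+t_\alpha K^{-\beta}h_\alpha\right)=O\left(K^{-s}t_\alpha^2/\tau\right).$$

Finally, add the estimated transit times of $\nu_0,\dots,\nu_{k-1}$ to the recorded time of $\nu_k$. By (8), the resulting estimate satisfies

$$|\hat x_\nu-x_\nu|\lesssim K^{-s}\,\bar t_\nu+T^{-2}. \tag{9}$$

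Since $K^s\ge C_0\tau$ and $t_\alpha\ge c$, this error is at most $at_\alpha$.

We also need to know that $\bar t_\nu$ is rarely large. For a non-leader, let $\Lambda_j=x_{\nu_j}-x_{\nu_j^-}\ge50at_j$. By Step 2, $\nu_{j+1}^-$ is the parent of $\nu_j^-$. Hence

$$|\Lambda_{j+1}-\Lambda_j|\lesssim t_jh_j\le t_j^2/(K\tau).$$

These differences sum to $O(\bar t_\nu/K)$, so $x_\nu-x_{\nu^-}=\Lambda_0\ge25a\bar t_\nu$ when $C_0$ is large. Summing along the list of any one segment gives

$$\sum_{\nu\text{ on }\Sigma_\alpha}\bar t_\nu^{\,2}\le\tau\sum_{\nu\text{ on }\Sigma_\alpha}\bar t_\nu\lesssim\tau T. \tag{10}$$

**Step 5: recovering the path.** Each $x\in G$ is within $3at_\alpha$ of a crossing of some $\Sigma_\alpha$, and that crossing is good or marked. We can therefore select from the record a good or marked $\nu$ with $|x-\hat x_\nu|\le5at_\alpha$. Let $z(x)$ be the value of its template at $x-\hat x_\nu$.

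Both $x$ and $x_\nu+x-\hat x_\nu$ lie in the window of $\nu$, where $|y'|\lesssim b_\alpha/t_\alpha\lesssim1$. By (9),

$$|y(x)-z(x)|\lesssim\tau^{-1}+K^{-s}\,\bar t_\nu\,b_\alpha/t_\alpha.$$

This proves the uniform bound. Each window contains $O(t_\alpha)$ integers, so (4) and (10) give

$$\sum_{i=1}^n|y(i)-z(i)|^2\lesssim\frac T{\tau^2}+K^{-2s}\sum_\alpha\frac{b_\alpha^2}{t_\alpha}\,\tau T\lesssim\frac T{\tau^2}+K^{-2s}\tau T\log^2T.\qquad\square$$

### A.3 Lemma 3.2

**Step 1: a self-similar field.** Let $\lambda=\frac12(1-1/L)$ and $\ell=\lambda^L\asymp2^{-L}$. For $i,j\in\{0,1\}$, let $S_{ij}\subset S=[0,1]^2$ be the square of side $\lambda$ centered at $(\frac14+\frac i2,\frac14+\frac j2)$. We need a smooth function $H_1(p_1,p_2)$ such that:

- $H_1=p_2$ outside a compact subset of the interior of $S$;
- $H_1=\frac18+\frac{i+2j}4+\lambda(p_2-\frac14-\frac j2)$ near $S_{ij}$;
- $\partial_2H_1\ge c$, and derivatives of each fixed order $k$ are $O(L^k)$.

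To construct it, put $\epsilon=1/(100L)$. For column $i$, let $g_i$ equal the identity outside $[\epsilon,1-\epsilon]$. Let it equal the prescribed affine functions on the $\epsilon$-neighborhoods of the vertical ranges of $S_{i0}$ and $S_{i1}$. Interpolate linearly in the three remaining gaps. All slopes lie between $c$ and $CL$. Mollify $g_i$ with an even kernel at scale $\epsilon/2$, and set

$$H_1=p_2+\sum_i\chi_i(p_1)\big(g_i(p_2)-p_2\big).$$

Here $0\le\chi_i\le1$ are cutoffs at scale $\epsilon$, with disjoint supports in $(0,1)$, equal to one near the two columns.

Define $H_{k+1}=H_1$ outside the four squares. On $S_{ij}$, put $H_{k+1}=\text{const}+\lambda^2H_k\circ\psi_{ij}$, where $\psi_{ij}$ is the homothety onto $S$ and the constant matches $H_1$ near the boundary. This produces $4^k$ squares of side $\lambda^k$ at each level $k\le L$.

The ranges of $H_1$ on the four squares are disjoint, and $H_k(S)=[0,1]$. By induction, the ranges of $H_L$ on the squares of any one level are disjoint.

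Set

$$V_L=(\partial_2H_L)^\beta\,(\partial_2H_L,\,-\partial_1H_L),\qquad W=V_1-(1,0).$$

With $\psi_Q$ the homothety from $Q$ onto $S$, the recursion gives

$$V_L=(1,0)+\sum_{k<L}\ \sum_{Q\text{ of level }k}\lambda^{ks}\,W\circ\psi_Q.$$

Within each level the supports are disjoint, so $\|V_L\|_{C^s}\le(CL)^C$.

The orbits of $V_L$ are the level sets of $H_L$, and these are graphs over $p_1$. Each meets at most one square of each level. In a square of level $k$, outside its children, the horizontal speed is at least $c\lambda^{ks}$. An orbit therefore crosses $S$ in time $O(\sum_{k\le L}\lambda^{-k\beta})=O(\ell^{-\beta})$, and leaves at the height at which it entered. On squares of level $L$ we have $V_L=(\ell^s,0)$ and $\nabla H_L=(0,\ell)$.

**Step 2: a spiral.** Put $w=\ell/(4K)$. On the cylinder $(\mathbb R/3\mathbb Z)\times[-1,3]$, use $V_L$ for $p_1\in[0,1]$. Elsewhere use $(1,w\ell\chi(p_1))$, where $\chi\ge0$ is smooth, supported in $(1,2)$, and has integral one.

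The solution from the origin enters $S$ at the heights $0,w\ell,2w\ell,\dots$. It finishes sweeping $S$ in time $O(K\ell^{-2-\beta})$. It crosses every square of level $L$ on consecutive turns, along horizontal segments spaced $w$ apart. In each such square, select $K$ disjoint pairs of adjacent segments, all at distance at least $w$ from the top and bottom. This gives $m$ pairs.

**Step 3: the switches.** Fix a smooth $0\le\phi\le1$, supported in $(-\frac12,\frac12)$, with $\phi(0)=1$. Near a segment of the $j$th pair, with midpoint $\bar p$, divide the field by

$$1\pm b\,\omega_jK^{-s}\,\phi\!\left(\frac{p_1-\bar p_1}\ell\right)\phi\!\left(\frac{p_2-\bar p_2}w\right),\qquad 0<b\le\tfrac12.$$

Use the plus sign for the earlier segment and the minus sign for the later one. The changes have disjoint supports and $C^s$ norm $O(\ell^sK^{-s}w^{-s})=O(1)$.

The orbit is unchanged as a set. The first passage is delayed by exactly $\omega_jD$, where $D=b\ell^{-\beta}K^{-s}\int\phi$, and the second passage cancels this delay. No other modified segment is met between them. Thus (i) holds, with $I_j$ running from the start of the first passage to the end of the second.

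Between these passages the solution traverses $p_1\in[2,3]$ at unit speed. By the assumption on $\Delta$, we can choose $b$ so that $D=C\Delta\le\frac12$. The solutions for $\omega_j=0$ and $\omega_j=1$ are then at distance $D$ for a time of at least $\frac12$.

Embed the cylinder in $\mathbb B$, cut the field off near its boundary, and slow it down by a factor $(CL)^C\ge2$. The resulting fields lie in $\mathcal S_{s,2}$, the sweep ends before $T$, and (ii) holds. $\square$

### A.4 Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** Let $\tau$ solve (3), so that

$$\tau=(T^{s}\delta)^{\beta/(\beta^2+4\beta+2)},\qquad T/\tau=\mathcal H.$$

The inequality $\tau\ge1/\delta$ is equivalent to $\delta\ge T^{-\beta s/(\beta^2+5\beta+2)}$. For $\beta\le1$ it follows from $\delta\ge T^{-\beta/4}$. Apply Lemma 3.1 with $C\tau$ in place of $\tau$, and with $K$ a large multiple of $(\tau/\delta)^{1/s}$. This gives the upper bound.

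For any $\beta>0$, $\tau$ is at least a positive power of $T$. Choose $L$ with $2^{\beta L}\asymp\tau/\log^{C_1}T$, and put $K=\lfloor(c\,2^{\beta L}/\delta)^{1/s}\rfloor$. For large $C_1$, Lemma 3.2 applies with $\Delta=3\delta$. It gives $2^m$ solutions at mutual distance at least $3\delta$, with $m\gtrsim\mathcal H\log^{-C}T$. $\square$

**Proof of Theorem 3.2.** Put $\tau=1/R_n$, so that $n=\tau^{1+2/\beta+1/s}$.

For the lower bound we use Assouad's method [15]. Take the family just constructed, with $\delta$ a small constant. Then $m\gtrsim(n/\tau)\log^{-C}n$. By continuity, there is $\omega_j^\circ\in(0,1]$ such that changing $\omega_j$ from $0$ to $\omega_j^\circ$ moves the vector $(y_\omega(i))_{i\in I_j}$ by exactly $\Delta$.

Put independent uniform priors on the sets $\{0,\omega_j^\circ\}$. The problem splits into $m$ independent Gaussian problems, each with two possible means at the fixed distance $\Delta$. Each has Bayes squared error at least $c$. The minimax risk is therefore at least $cm/n$.

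For the upper bound, let $H(u)$ be the log covering number of $\mathcal Y$ in $|\cdot|_n$. We use the following form of [3, Theorem 9.1], applied to the $2n$ scalar observations. Suppose that $\Psi(r)\ge\max\{r,\int_0^r\sqrt{H(u)}\,du\}$, that $\Psi(r)/r^2$ is nonincreasing, and that $\sqrt n\,r_n^2\ge C\Psi(r_n)$. Then

$$\mathbb P(|\hat y-y|_n>r)\le Ce^{-cnr^2}\qquad\text{for all }r\ge r_n.$$

For $u\ge C/\tau$, apply Lemma 3.1 with $K^s=C\tau\big(1+\frac{\log n}{u\sqrt\tau}\big)$. Its second error bound gives

$$H(u)\lesssim\frac n\tau\left(1+\frac1{u\sqrt\tau}\right)\log^4n.$$

For smaller $u$, use the volume bound $H(u)\le2n\log(3/u)$. We may thus take

$$\Psi(r)=C\sqrt{n/\tau}\,(r+\tau^{-1/2})\log^2n,\qquad r_n\asymp\tau^{-1/2}\log^2n.$$

Integrating the probability bound completes the proof. $\square$

## B Supporting lemmas and proofs

Here $0<\beta\le1$, $1\le\tau\le T$, $f\in\mathcal S_{s,2}$, and $y\in\mathcal Y$ solves $y'=f(y)$. We continue $y$ to all real times. We assume that it is nonconstant, since a constant is trivial to describe.

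A recorded *number* is a real of size at most a fixed power of $T$, rounded to a sufficiently large negative power of $T$. It costs $O(\log T)$ bits. An arc of a solution with Euclidean length $\lambda$ and duration $O(T)$ is determined within $O(1/\tau)$, at every time, by $O(1+\lambda\tau)$ numbers. It suffices to record the time and position after each length $1/\tau$. We call such a record a *template*.

### B.1 Local time scales and norms

For $p\in\mathbb R^2$ and $t>0$, put $A_p=Df(p)$ and

$$\mu_p=|\operatorname{tr}A_p|+|\det A_p|^{1/2},\qquad\ell(p,t)=\big[t(1+t\|A_p\|)\big]^{-1/\beta},$$

$$|v|_{p,t}=\frac{(|v|^2+t^2|A_pv|^2)^{1/2}}{\ell(p,t)}.$$

The function $k(p,t)=|f(p)|_{p,t}+\mu_p+1/\tau$ is positive, continuous and nondecreasing in $t$. It is bounded by a constant for $t\le1$. Hence $t\,k(p,t)=1$ has a unique solution $t_p$, and $c\le t_p\le\tau$. Define

$$\ell_p=\ell(p,t_p),\quad|v|_p=|v|_{p,t_p},\quad F_p=t_pf,\quad\rho_p=|F_p(p)|_p,\quad\theta_p=\tau/t_p.$$

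Let $B_p(r)=\{q:|q-p|_p\le r\}$, and let $\|\cdot\|_p$ be the associated operator norm. By construction,

$$\rho_p+t_p\mu_p+1/\theta_p=1. \tag{11}$$

**Lemma B.1.**

*(i) We have $|v|\le\ell_p|v|_p$ and $\ell_p\le t_p^{-1/\beta}\lesssim1/t_p$. In particular, $|v|_p\lesssim1/\theta_p$ implies $|v|\lesssim1/\tau$.*

*(ii) We have $\|DF_p(p)\|_p\le2$ and $\|DF_p(q)-DF_p(q')\|_p\le|q-q'|_p^\beta$ for all $q,q'$.*

*(iii) If $r\le c$ and $q\in B_p(r)$, then $t_q/t_p$, $\ell_q/\ell_p$ and $|v|_q/|v|_p$ are all $1+O(r^{\beta/2})$.*

**Proof.** Write $t=t_p$, $A=A_p$ and $\Lambda=1+t\|A\|$. We have $|v|\le\ell_p|v|_p\le\Lambda|v|$, and (i) follows. It also follows that $\|M\|_p\le\Lambda\|M\|$ for every matrix $M$. Since $t\Lambda=\ell_p^{-\beta}$, this proves the Hölder bound in (ii).

The Cayley–Hamilton theorem and $t\mu_p\le1$ give $t^2|A^2v|\le t|Av|+|v|$. Therefore $|tAv|_p^2\le3|v|_p^2$, which completes (ii).

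For (iii), note that $t\|A_q-A\|\le t\ell_p^\beta r^\beta\le r^\beta$. At the fixed value $t$, both $\ell(q,t)/\ell_p$ and $|v|_{q,t}/|v|_p$ are thus $1+O(r^\beta)$. By (ii), $|F_p(q)-F_p(p)|_p\le3r$. Computing traces and determinants in a $|\cdot|_p$-orthonormal basis gives $t\mu_q=t\mu_p+O(r^{\beta/2})$.

Hence $t\,k(q,t)=1+O(r^{\beta/2})$. Monotonicity of $k(q,\cdot)$ yields $t_q/t=1+O(r^{\beta/2})$, and the remaining claims follow. $\square$

### B.2 Counting cells

Fix a small constant $r$. Choose a maximal set $\mathcal P\subset\mathbb B$ for which the balls $B_p(r/3)$ are disjoint. We call the balls $B_p(r)$, $p\in\mathcal P$, *cells*. By Lemma B.1(iii), they cover $\mathbb B$. For any fixed $C$ and small enough $r$, the balls $B_p(Cr)$ have bounded overlap.

**Lemma B.2.** *We have $\sum_{p\in\mathcal P}t_p^{-2/\beta}\lesssim\log^2T$. Consequently,*

$$\sum_{p\in\mathcal P}\theta_p^{2/\beta}\lesssim\tau^{2/\beta}\log^2T,\qquad\sum_{p\in\mathcal P}\ell_p^2\lesssim\log^2T.$$

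**Proof.** The norms $|\cdot|_q$ define a Riemannian area with density $\ell_q^{-2}\det(I+t_q^2A_q^\top A_q)^{1/2}$. Each $B_p(r/3)$ lies in $2\mathbb B$ and has Riemannian area $\asymp1$. For dyadic $t$ and $\Lambda$, let

$$E=\{q\in2\mathbb B:\ t\le t_q<2t,\ \ \Lambda\le1+t_q\|A_q\|<2\Lambda\}.$$

There are $O(\log^2T)$ nonempty sets of this form. It suffices to show that each has Riemannian area $O(t^{2/\beta})$.

Put $\ell=(t\Lambda)^{-1/\beta}$. Since $t_q^2|\det A_q|\le1$, the density on $E$ is $O(\Lambda/\ell^2)$. This settles the case $\Lambda=1$.

If $\Lambda\ge2$, then on $E$ we have $\|Df\|\asymp\Lambda/t$, and $|f|\lesssim\ell/t$ by (11). Tile $2\mathbb B$ with $O(h^{-2})$ squares of side $h=c(\Lambda/t)^{1/\beta}$. On a square meeting $E$, some fixed entry of $Df$ has absolute value at least $c\Lambda/t$ throughout. By Fubini's theorem, $E$ has Lebesgue area $O(h\ell/\Lambda)$ in that square. The Riemannian area of $E$ is therefore

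$$O\left(h^{-2}\cdot\frac{h\ell}\Lambda\cdot\frac\Lambda{\ell^2}\right)=O\left(\frac1{h\ell}\right)=O(t^{2/\beta}).\qquad\square$$

### B.3 Removing the slowest parts of a solution

Call a set of points $q$ with $f(q)\ne0$ *$a$-separated* if the balls $B_q(a\rho_q/3)$ are disjoint.

**Lemma B.3.** *Let $r$ be small enough. There are $O(T/\tau)$ closed intervals, called exceptional, with complement $G$ in $[0,T]$, such that:*

*(i) a record of $O(T/\tau+\tau^{2/\beta}\log^2T)$ numbers determines $y$ on these intervals within $O(1/\tau)$;*

*(ii) for each sufficiently small constant $a$, an $a$-separated subset of $y(G)$ has $O(\theta_p)$ points in the cell $B_p(r)$.*

**Proof. Step 1: stalled times.** Call $x$ *stalled* if $q=y(x)$ satisfies $\rho_q\le e^{4-\theta_q}$. The field $F_q$ is $3$-Lipschitz on $B_q(1)$. During $[x,x+\tau/100]$, the solution therefore moves a $|\cdot|_q$-distance of at most

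$$\frac{\theta_q}{100}\,e^{4-\theta_q/2}\le\min\{1,\,C/\theta_q\}.$$

By Lemma B.1(i), it is constant within $O(1/\tau)$. A greedy choice of $O(T/\tau)$ such intervals covers all stalled times. Declare them exceptional, and record each with its initial point. Recorded endpoints of exceptional intervals are always rounded outward.

Now consider a cell $B_p(r)$ that is visited at a non-stalled time. Write $F=F_p$ and $\theta=\theta_p$. At such a time, $q=y(x)$ has $\theta_q>4$ and $|F(q)|_p\asymp\rho_q\ge e^{-2\theta}$. Thus $\theta>3$, and (11) gives $\rho_p\ge1/3$ or $t_p\mu_p\ge1/3$.

We count separated points by dyadic levels $|F|_p\asymp\varrho$. Points of level $\varrho$ are centers of disjoint balls of radius $\asymp\varrho$. Fix a small constant $\gamma$, and then take $r$ small in terms of $\gamma$. There are three cases.

- If $\rho_p\ge1/3$, then $|F|_p\asymp1$ on the cell, and there are $O(1)$ points.
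- If $|\det DF(p)|\ge\gamma$, then $F$ is bi-Lipschitz on the cell. Each of the $O(\theta)$ relevant levels has diameter $O(\varrho)$ and contains $O(1)$ points.
- Otherwise $|\det DF(p)|<\gamma$ and $|\operatorname{tr}DF(p)|\ge1/4$.

It remains to treat the third case.

**Step 2: fast and slow phases.** Here $DF(p)$ has one real eigenvalue of size $\asymp1$ and one of size $O(\gamma)$. Center the coordinates at $p$ and diagonalize this matrix by a linear change of bounded condition number. Rescale time by a factor of size $\asymp1$, reversing it if necessary, so that the large eigenvalue is $-1$. We keep the name $F$. For the rest of the proof, $|\cdot|$ is the maximum norm in these coordinates.

For some $R\asymp r$, the cell lies in $[-R,R]^2$, and

$$Q=[-2R,2R]\times[-6R,6R]\subset B_p(Cr).$$

On $Q$, every entry of $DF-\operatorname{diag}(0,-1)$ has absolute value at most $1/20$.

Let $Z$ be the velocity of a solution in $Q$, or the difference of two solutions in $Q$. Whenever $Z\ne0$ and $|Z_2|\ge|Z_1|$,

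$$|Z_2|'\le-0.9|Z_2|,\qquad|Z_1'|\le0.1|Z_2|. \tag{12}$$

So the cone $|Z_2|\le|Z_1|$ is forward invariant, and $|Z|$ decays exponentially until $Z$ enters it.

Every stay in $Q$ thus consists of a *fast phase*, where $|F_2|>|F_1|$, followed by a *slow phase*. Either may be empty. After a point $P$, the rest of the fast phase has length at most $2|F(P)|$, and the speed decreases along it. The slow phase moves monotonically along a $1$-Lipschitz graph over the first coordinate.

We will also use the following fact about $P,P'\in Q$:

$$|F_2(P')|\le|F_1(P')|\ \text{ and }\ |P_1-P_1'|\le|P_2-P_2'|\quad\Longrightarrow\quad|P-P'|\le3|F(P)|. \tag{13}$$

Indeed, under these conditions,

$$0.9|P-P'|\le|F_2(P)|+|F_1(P')|\le2|F(P)|+0.1|P-P'|.$$

A *visit* is a maximal subinterval of $[0,T]$ on which $y\in Q$, and during which $y$ meets the cell. There are finitely many visits. Call a visit *long* if it lasts at least $\tau$ in the original time, or contains $0$ or $T$. Otherwise call it *short*. By bounded overlap, all the cells together have $O(T/\tau)$ long visits.

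In each long visit, declare exceptional the interval between the first and last times at which $|F|\le1/\theta$, if such times exist. This completes the definition of $G$.

**Step 3: proof of (ii).** A point of $y(G)$ in the cell either has $|F|>1/\theta$ or lies on a short visit.

The set $\{|F_2|\le C\varrho\}\cap Q$ has area $O(\varrho)$, so level $\varrho$ contains $O(1/\varrho)$ separated points. Summing over the levels gives $O(\theta)$ points with $|F|>\min\{1/\theta,R/10\}$.

Now let $P$ be a point of the cell on a short visit, with $|F(P)|\le R/10$. Let $P'$ be the first point of the slow phase at or after $P$. Then $|P'-P|\le2|F(P)|\le R/5$ and $|F(P')|\le|F(P)|$. By the shape of $Q$, the slow phase exits through the left or right side.

Among the slow phases of short visits that exit through that side, let $\Gamma$ have the longest horizontal projection. It contains a point $P''$ with the same first coordinate as $P'$. By (13), $|P''-P'|\le3|F(P)|$. The part of $\Gamma$ following $P''$, of horizontal length $|F(P)|$, lies within $6|F(P)|$ of $P$. The speed on it is $O(|F(P)|)$.

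For separated points $P$ of level $\varrho$, these parts of $\Gamma$ have bounded overlap. With $\vartheta$ denoting the rescaled time, the number of such points is at most a constant times

$$\frac1\varrho\int_\Gamma|F|\,\mathbf 1\{|F|\le C\varrho\}\,d\vartheta.$$

The sum over dyadic $\varrho$ is at most a constant times the duration of $\Gamma$. This is $O(\theta)$, because its visit is short. There are two choices of $\Gamma$, one for each side, so (ii) follows.

**Step 4: proof of (i).** An exceptional interval from Step 2 begins with $|F|\le1/\theta$. Its fast part is constant within $2/\theta$, and its slow part also begins with $|F|\le1/\theta$.

Group the slow parts in $Q$ by their direction of motion, and by the interval of length $1/\theta$ that contains their initial first coordinate. There are $O(\theta)$ groups. In each, record a template of the member that reaches farthest in the direction of motion. Its Euclidean length is $O(\ell_p)=O(\theta/\tau)$, so it requires $O(\theta)$ numbers. By Lemma B.2, the total over all cells is

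$$O\Big(\sum_{p\in\mathcal P}\theta_p^2\Big)=O\left(\tau^{2/\beta}\log^2T\right).$$

Let $X$ be another member of a group. If it ends before reaching the first coordinate at which the template starts, it is constant within $1/\theta$. Otherwise, shift the template arc in time so that the two arcs have the same first coordinate at the final time of $X$.

Their difference $Z$ is then vertical at that time. Either $Z$ vanishes identically, or by (12) it lies outside the invariant cone at all earlier common times. In both cases $|Z|$ is nonincreasing. At the first common time, one of the arcs is at its initial point, where $|F|\le1/\theta$. Thus (13) gives $|Z|\le3/\theta$ at all common times.

If $X$ starts before the shifted template, its first coordinate has advanced by at most $4/\theta$ when the template starts. Since $X$ moves monotonically along a $1$-Lipschitz graph, it is constant within $4/\theta$ until then.

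Each exceptional arc is therefore, within $O(1/\theta)$, a constant followed by a shifted piece of a template. This takes $O(1)$ further numbers to specify. By Lemma B.1(i), the Euclidean error is $O(1/\tau)$. $\square$
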